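# Correlation Clustering on General Graphs in MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On general signed graphs, where a missing edge carries no information, the best known polynomial-time approximation ratio for correlation clustering is O(log n). It comes from rounding a linear program. Chierichetti, Dalvi, and Kumar asked whether this method can be carried out in MapReduce. We give two answers, both for polynomially bounded weights.

First, the ratio is attainable. A randomized algorithm finds an O(log n)-approximation in near-linear work and polylogarithmic depth, and hence in polylogarithmically many MapReduce rounds with n^δ memory per machine, for any fixed δ > 0. It samples Räcke's optimal hierarchical decompositions within these bounds.

Second, the linear program is itself an obstacle. For every constant a, computing an a-approximate feasible solution takes time m^{1+Ω(1/a)}, unless 3SUM can be solved in truly subquadratic time.

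**Keywords:** Scalable clustering; Multicut; Hierarchical decompositions; Fine-grained complexity.

## 1. INTRODUCTION

In correlation clustering [7], each edge of a graph says that its ends belong together (a positive edge) or apart (a negative edge). One seeks a partition of the nodes that violates edges of least total weight.

Most scalable algorithms assume that the graph is complete. The assumption is often unrealistic. In deduplication only some pairs of records are compared, and in a signed social network most pairs of users have never met. Without completeness the problem is equivalent to minimum multicut, and rounding a linear program (LP) gives an O(log n)-approximation [11, 15].

Chierichetti, Dalvi, and Kumar [12] parallelized the Pivot algorithm [4] for complete graphs. For general graphs they showed that bounding the degree does not help, and they left open whether the LP can be solved and rounded in a MapReduce-like model [12, Section 4.4]. The difficulty is that the LP is dual to a flow problem with one commodity per negative edge. Merely storing one flow per commodity takes quadratic space.

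**Our results.** Throughout, there are n nodes and m edges, and weights are polynomially bounded integers.

(i) We give a randomized algorithm with Õ(m+n) work and polylogarithmic depth whose clustering costs O(log n) times the LP optimum, with high probability (Theorem 10). It runs in polylogarithmically many MapReduce rounds with strongly sublinear memory per machine.

(ii) The algorithm samples a hierarchical decomposition of the positive graph with expected congestion O(log n), the optimal bound of Räcke [29] (Theorem 9). This gives the same ratio, work, and depth for multicut, sparsest cut with arbitrary demands, and minimum bisection on connected graphs (Corollary 11).

(iii) For every constant a, an algorithm that outputs an a-approximate LP solution in time m^{1+κ/a}, where κ is an absolute constant, would give a truly subquadratic algorithm for 3SUM (Theorem 12). Under the 3SUM hypothesis, therefore, no algorithm with almost-linear work can begin by solving the LP to within a constant factor.

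In our algorithm each node picks a pivot from the distribution of a random walk started at that node. One entropy budget of O(log n) pays both for separating neighbors and for reaching the pivots, over all scales together. Routing to a pivot is linear in expectation, so linear solves and sketches give the expected load of all commodities at once. The main obstacle is that a cluster's boundary is correlated with its pivot, which destroys this linearity. A single-commodity cut computation restores it.

## 2. RELATED WORK

For complete graphs, constant ratios are known in a constant number of rounds [8, 10, 14]. The authors of [14] also raise the weighted problem in the sublinear-memory regime.

For general graphs, fast algorithms follow two routes. The first approximates the flow LP [13, 19, 20, 35]. Constant factors for multicommodity flow are known with m^{1+ε} work and polynomial depth [19], and a factor 1+ε with work proportional to m times the number of commodities [20]. Theorem 12 gives evidence that the ε in the exponent is needed when a fractional multicut must be output. It builds on the short cycle removal technique of [1, 2, 23].

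The second route replaces the graph by trees. Räcke [29] obtained quality O(log n) in polynomial time, using multiplicative weights and the tree metrics of [16]. Faster constructions lose more [3, 27, 30]. The best near-linear one we know of has quality O(log² n log log n) for cuts, and it is parallel [21]. We use such a construction as a black box and improve its quality.

Several ingredients are borrowed.

- The outer loop is Räcke's.
- Bounding gradients of random walks by entropy increments is classical; see [9]. Gurel-Gurevich, Nachmias, and Sachdeva [18] proved the tight localization bound for electrical flows, which [34] applies to oblivious routing. Our Lemma 3 is in this tradition. A linear routing alone, however, does not give a partition.
- The sampler combines correlated sampling [24] with precision sampling [5].
- Trimming is inspired by [32], and the regularization of lengths is Rubio de Francia's iteration [31].

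## 3. BACKGROUND

Let G = (V, E⁺ ∪ E⁻) have weights c. The relaxation of [11, 15] is equivalent to

$$\min \sum_e c_ex_e\quad\text{s.t.}\quad x\ge0,\qquad x_e+\sum_{e'\in P}x_{e'}\ge1$$

for every negative edge e and every positive path P joining its ends. Its optimum LP(G) is at most the cost of any clustering.

We write X ≲ Y for X = O(Y). The symbol plog denotes a fixed power of log n, which may change between occurrences. "With high probability" means with probability 1 − n^{−C} for any desired constant C. An algorithm is *efficient* if it has Õ(m+n) work and plog depth and succeeds with high probability.

For S ⊆ V, let δS be the set of edges leaving S. For a function φ on nodes and an edge e = uv, put |∇ₑφ| = |φ(u) − φ(v)| and TV(φ) = Σₑ cₑ|∇ₑφ|. For a pseudometric d, put d(e) = d(u,v).

**DEFINITION 3.1 (HIERARCHY).** *A hierarchy ℋ is a rooted tree with leaf set V. Each tree vertex is identified with the set S of leaves below it and has a center o(S) ∈ V. Every leaf is its own center. Writing S⁺ for the parent of S,*

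$$\mathrm{cost}_d(\mathcal H)=\sum_{S\ne\text{root}}c(\delta S)\,d\big(o(S),o(S^+)\big).$$

We use the following results, for polynomially bounded inputs.

**(T1)** [3, 21] Given a connected graph, one can efficiently compute a laminar family 𝒞 of depth plog, containing V and all singletons, with this property. Every b ∈ ℝ^V with b(V) = 0 and |b(C)| ≤ c(δC) for all C ∈ 𝒞 can be routed as a single-commodity flow with congestion plog.

**(T2)** [25, 3] One can efficiently compute a *2-fair* source–sink cut in an undirected network. This is a cut for which some feasible flow sends at least half the capacity of every cut edge from the source side to the sink side.

**(T3)** [28] Symmetric diagonally dominant systems with polynomial condition number can be solved efficiently to error n^{−C}.

**(T4)** [22] If a matrix can be multiplied efficiently by vectors, O(log n) Cauchy vectors give efficient estimates of the ℓ₁ norms of all its rows. The estimate of a norm x lies in [x, 2x + n^{−C}].

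**(T5)** [33] A covering LP with Õ(m+n) nonzero entries can be solved efficiently within a factor 2.

**(T6)** [26] A multicommodity demand that sends at most c(δZ) across every cut Z can be routed with congestion O(log n).

## 4. ALGORITHMS

Until Theorem 10, the input is a connected graph (V, E) with capacities c. It will be a component of the positive graph. Our goal is to sample efficiently a hierarchy of depth O(log n) such that

$$\mathbb E\,\mathrm{cost}_d(\mathcal H)\lesssim\log n\sum_e c_e\,d(e)\quad\text{for every pseudometric }d.\tag{1}$$

### 4.1 A diffusion pivot algorithm

**Adding a tree.** Given a rooted spanning tree T, let C_t be the set of nodes below the tree edge t, and let T[e] be the tree path joining the ends of e.

**LEMMA 1.** *It suffices to achieve (1) for graphs given with a spanning tree T of depth at most H such that c(δC_t) ≤ αc_t for all t ∈ T, where 2 ≤ α, H ≤ plog.*

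PROOF. Take 𝒞 from (T1), of depth H. For a non-singleton C ∈ 𝒞, define a distribution ν_C on C. It gives u mass proportional to the capacity of the edges at u that leave the child of C containing u. For a singleton, ν_C is the point mass. Draw o(C) from ν_C, independently for each C.

Consider the expected demand that sends c(δC) units between o(C) and o(C⁺), for every non-root C. Fix D ∈ 𝒞. The demand of C can cross δD only if C⁺ is a strict ancestor of D. For each such ancestor, the endpoints drawn from its own distribution put total weight at most c(δD) in D. So do the endpoints drawn from its children's distributions. Hence at most 2H·c(δD) crosses δD.

For any Z ⊆ V, orient the demands that cross δZ outward and apply (T1). This shows that at most plog·c(δZ) crosses δZ. By (T6), the demand is routable with some congestion a ≤ plog.

Add the non-singleton sets of 𝒞 as new nodes, and join C to C⁺ by an edge of capacity c(δC)/a. These edges form T, with α = a + 1. A pseudometric d on V extends to the new nodes by d⁺(x,y) = 𝔼 d(o(x),o(y)), and the extension at most doubles Σ cₑd(e).

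Given a hierarchy of the enlarged graph, delete the new nodes from its sets and replace each new center x by o(x). The expected d-cost of the result is at most the original d⁺-cost. ∎

**Lengths.** The algorithm runs in phases, and each phase receives edge lengths ℓ. Put

$$w_e=c_e/\ell_e,\qquad\mu(u)=\sum_{e\ni u}c_e\ell_e,\qquad M=\mu(V).$$

The lengths are *regular* if 1 ≤ ℓₑ ≤ n^{O(1)} and

$$\ell(T[e])\le4\alpha\,\ell_e\quad(e\in E),\qquad\qquad\mu(C_t)\le8H\,c_t\ell_t\quad(t\in T).\tag{2}$$

We describe one phase, for regular ℓ. Let L = ⌈log₂(H·max ℓ)⌉ = O(log n).

**Diffusion.** Define

$$\Delta\varphi(u)=\frac1{\mu(u)}\sum_vw_{uv}\big(\varphi(u)-\varphi(v)\big),\qquad R_j=(I+4^j\Delta)^{-1},\qquad P_j=R_1\cdots R_j,$$

with P₀ = I. These matrices are stochastic, commute, and are reversible with respect to μ. By (T3), they can be applied to vectors efficiently.

Let p_j^u be row u of P_j. Its density h_j^u(x) = P_j(u,x)/μ(x) is symmetric in u and x, and

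$$h_j^u=R_jh_{j-1}^u=\sum_vR_j(u,v)\,h_{j-1}^v.\tag{3}$$

For j ≥ 1, the signed flow

$$\Phi_j^u(a,b)=4^jw_{ab}\big(h_j^u(a)-h_j^u(b)\big)$$

moves p_{j−1}^u to p_j^u. Its length cost is g_j(u) = 4^j TV(h_j^u), and we use this formula for j = 0 as well. For e = uv, put γ_j(e) = ‖p_j^u − p_j^v‖₁.

Using (T4), compute estimates ĝ_j ∈ [g_j + 1, 2g_j + 2] and γ̂_j ∈ [γ_j, 2γ_j + n^{−C}]. Define

$$f_j=4R_j\hat g_{j-1},\qquad F_j(u)=2^j+\sum_{i=1}^j\big(f_i(u)-2^{(i+j)/2}\big)_+.$$

By (3) and the convexity of TV, we have g_j ≤ f_j. The solver's error in f_j is too small to affect this or any later bound. Summing a geometric series gives

$$\sum_{i=1}^jg_i(u)\le4F_j(u).\tag{4}$$

Thus F_j(u) bounds, up to a constant, the cost of moving u to p_j^u.

**Pivots.** We need to sample from all rows of P_j at once, so that similar rows tend to give the same sample.

**LEMMA 2.** *For each j, one can efficiently sample a map χ_j : V → V with Pr[χ_j(u) = x] ≤ 4P_j(u,x) for all u and x, and Pr[χ_j(u) ≠ χ_j(v)] ≤ 8γ_j(uv) + n^{−C} for every edge uv.*

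PROOF. Write P = P_j and name the nodes by B-bit strings, with B = O(log n). Let Ξ be a large power of n, and let Λ = 2B(1 + ln Ξ).

In one trial, draw independent uniform variables U_x ∈ [0,1] and put ξ_x = min(1/U_x, Ξ), so that 𝔼ξ_x = 1 + ln Ξ. With Ham denoting Hamming distance, let

$$N_x(u)=\sum_{x'\ne x}\big(2\,\mathrm{Ham}(x,x')-1\big)P(u,x')\,\xi_{x'}.$$

Say that x *wins* at u if P(u,x)ξ_x − N_x(u) ≥ Λ. A winner contributes more than half of (Pξ)(u), so it is unique and equals the weighted bitwise majority.

Apply P to ξ and, for each bit, to the restriction of ξ to the names having that bit set. These B + 1 products determine the majority at every u and the left side of its test. The left side is within the solver's error of Λ with negligible probability.

Fix all variables except U_x, and put a_x(u) = P(u,x)/(Λ + N_x(u)). The event that x wins at u is contained in {U_x ≤ a_x(u)}, and differs from it with probability at most 1/Ξ.

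Since 𝔼N_x(u) ≤ Λ, Jensen's inequality gives 𝔼a_x(u) ≥ P(u,x)/(2Λ). So u has a winner with probability at least 1/(4Λ), while x wins with probability at most P(u,x)/Λ.

Moreover, 𝔼|N_x(u) − N_x(v)| ≤ Λγ_j(uv), which gives Σ_x 𝔼|a_x(u) − a_x(v)| ≤ 2γ_j(uv)/Λ. The outcomes at u and v therefore differ with probability at most 2γ_j(uv)/Λ + 2n/Ξ.

Repeat the trial and give each node its first winner. Both claims follow on dividing by 1/(4Λ). With high probability O(Λ log n) trials suffice. ∎

Fix a level k with 1 ≤ k < L, and put r = 2^k. A *draw* at this level picks τ uniformly from [r, 2r) and sets

$$j(u)=\max\{j\le L:F_j(u)\le\tau\},\qquad\chi(u)=\chi_{j(u)}(u).$$

The index exists because F₀ = 1. It is at most k because F_j ≥ 2^j. It always belongs to

$$J(u)=\{j<L:\ F_j(u)<2r,\ F_{j+1}(u)>r\}.$$

Let p̄^u = 𝔼_τ p^u_{j(u)}, so that Pr[χ(u) = x] ≤ 4p̄^u(x). The ends of e = uv receive different pivots with probability at most

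$$\pi(e)=\frac{\ell_e}r+\sum_{j\le L}\Pr_\tau\big[\tau\text{ lies between }F_j(u)\text{ and }F_j(v)\big]+8\sum_{j\in J(u)\cap J(v)}\hat\gamma_j(e).$$

Put

$$b(u)=\sum_{e\ni u}c_e\pi(e),\qquad y(u)=16\min\{b(u),\ \Gamma\mu(u)/r\}.$$

Here Γ is a large power of log n, fixed in Lemma 6. Note that y ≥ 16μ/r.

**Trimming.** The next subroutine keeps only part of a draw. In the part kept, the boundary of each cluster can be spread over the cluster in amounts bounded by y. The point is that y does not depend on the draw.

> **Algorithm 1** Trim(U)
> 1. Make a fresh draw χ. For u ∈ U, let σ(u) be the capacity of the edges uv with v ∈ U and χ(v) ≠ χ(u).
> 2. Build a network on U. Keep each edge whose ends have the same pivot, with capacity 2cₑ. Join each u to a source with capacity 2σ(u) and to a sink with capacity y(u).
> 3. Compute a 2-fair cut. Return χ and the set A ⊆ U of nodes on the sink side, called *accepted*.

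**Levels.** Let top(u) be the highest ancestor of u in T reachable along tree edges of length at most r/H. Let Q = ⌈log₂(αH)⌉.

> **Algorithm 2** Level(k)
> 1. Set U₁ = V. For s = 1, …, Q:
>    - Run Trim(U_s) independently O(log n) times. Let q̂(u) be the fraction of runs that accept u.
>    - Pick θ uniformly from [1/4, 1/2]. Set U_{s+1} = {u ∈ U_s : q̂(u) < θ} and W_s = U_s ∖ U_{s+1}.
> 2. For each s, make fresh runs (χ¹, A¹), (χ², A²), … of Trim(U_s). For u ∈ W_s, let i(u) be the first run that accepts u, and set o(u) = χ^{i(u)}(u). Group these nodes by the triple (s, i(u), o(u)).
> 3. For u ∈ U_{Q+1}, set o(u) = top(u). Group these nodes by o(u).

Levels 1, …, L−1 are built independently. At level 0 each node forms its own group and is its own center. At level L there is one group, centered at the root of T, which is top(u) for every u.

The hierarchy of the phase has, at level k, the common refinement of the groupings at levels k, …, L. Each of its sets takes the center of the level-k group containing it. We add a subscript k to any of the quantities above when the level matters.

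### 4.2 Analysis

A phase *fails* if a subroutine errs, if some q̂(u) differs from the true acceptance probability by more than 1/8, or if a sampling loop exceeds its polylogarithmic budget. This has probability n^{−C}. We ignore failures until Proposition 8. In particular, Trim(U_s) accepts each u ∈ W_s with probability at least 1/8.

**Entropy.** Write

$$\|\varphi\|^2=\sum_u\mu(u)\varphi(u)^2,\qquad\mathcal E(\varphi,\psi)=\sum_{uv\in E}w_{uv}\big(\varphi(u)-\varphi(v)\big)\big(\psi(u)-\psi(v)\big),$$

and ℰ(φ) = ℰ(φ,φ). Since cₑ² = wₑ·cₑℓₑ, Cauchy–Schwarz gives, for nonnegative a and φ,

$$\sum_{e=uv}c_ea_e\big(\varphi(u)+\varphi(v)\big)\le\sqrt2\,\|\varphi\|\Big(\sum_ew_ea_e^2\Big)^{1/2}.\tag{5}$$

A *density* is a function g ≥ 0 with Σ μ(u)g(u) = 1. Its entropy Ent(g) = Σ μ(u)g(u) ln(Mg(u)) lies between 0 and O(log n). Define

$$I_0(u)=2,\qquad I_j(u)=\mathrm{Ent}(h_{j-1}^u)-\mathrm{Ent}(h_j^u),\qquad\mathcal I_j=\sum_u\mu(u)I_j(u).$$

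The sum telescopes, so Σ_j ℐ_j ≲ M log n.

**LEMMA 3.** *Every density g satisfies TV(R_j g) ≲ 2^{−j}√(log n). Moreover,*

$$g_j(u)\le2^j\sqrt{I_j(u)},\qquad\sum_ew_e\gamma_j(e)^2\le4^{-j}\mathcal I_j.$$

PROOF. Let j ≥ 1 and g′ = R_j g, so that g − g′ = 4^jΔg′. The convexity of x ln x gives

$$\mathrm{Ent}(g)-\mathrm{Ent}(g')\ge4^j\,\mathcal E(g',\ln g').$$

For positive a and b we have (a − b)² ≤ (a − b)(ln a − ln b)(a + b)/2. Together with Cauchy–Schwarz, this gives

$$\mathrm{TV}(g')^2\le\mathcal E(g',\ln g')\sum_{uv\in E}c_{uv}\ell_{uv}\frac{g'(u)+g'(v)}2=\tfrac12\,\mathcal E(g',\ln g').$$

The first two claims follow. The same inequality, now summed over x, gives

$$\gamma_j(uv)^2\le\sum_x\mu(x)\big(h_j^u(x)-h_j^v(x)\big)\big(\ln h_j^u(x)-\ln h_j^v(x)\big).$$

Multiply by w_{uv} and sum over edges. By the symmetry of h_j, the result is Σ_x μ(x) ℰ(h_j^x, ln h_j^x) ≤ 4^{−j}ℐ_j.

For j = 0, the bounds follow from ℓ ≥ 1, which gives TV(h₀^u) ≤ 1 and 4Σwₑ ≤ 2M. ∎

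**Separation probabilities.** The next lemma is where a single logarithm pays for all levels.

**LEMMA 4.**

*(a) Σ_k 2^k Σₑ cₑπ_k(e) ≲ M log n.*

*(b) At each level, r² Σₑ wₑπ(e)² ≤ plog·M.*

*(c) If j ∈ J(u), then r/plog ≤ 2^j ≤ r.*

PROOF. The spectral theorem gives ‖R_jφ‖ ≤ ‖φ‖ and ℰ(R_jφ) ≤ 4^{−j}‖φ‖². By Lemma 3, ‖ĝ_j‖² ≲ 4^jℐ_j + M. Hence

$$\sum_j\big(4^{-j}\|f_j\|^2+\mathcal E(f_j)\big)\lesssim M\log n.\tag{6}$$

Also 2^{−j}‖F_j‖ ≤ √M + Σ_{i≤j} 2^{i−j}·2^{−i}‖f_i‖. Young's convolution inequality then gives

$$\sum_j4^{-j}\|F_j\|^2\lesssim M\log n.\tag{7}$$

(a) We treat the three terms of π separately. The first contributes at most LM.

The second contributes at most Σ_j TV(F_j), because the intervals [2^k, 2^{k+1}) are disjoint. On an edge uv, the function f_i affects F_j only if

$$2^{(j-i)/2}<2^{-i}\max\{f_i(u),f_i(v)\}.$$

This holds for at most 2^{1−i}(f_i(u) + f_i(v)) values of j ≥ i. So, by (5) and (6),

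$$\sum_j\mathrm{TV}(F_j)\lesssim\sum_i2^{-i}\|f_i\|\sqrt{\mathcal E(f_i)}\lesssim M\log n.$$

For the third term, the values 2^k with j ∈ J_k(u) sum to at most 2F_{j+1}(u). By (5) and Lemma 3, and apart from the negligible additive error in γ̂, this term contributes at most a constant times

$$\sum_j\|F_{j+1}\|\,2^{-j}\sqrt{\mathcal I_j}.$$

By Cauchy–Schwarz and (7), this is O(M log n).

(c) Lemma 3 gives F_j ≲ 2^j√(log n) at every node. Combine this with 2^j ≤ F_j(u) < 2r and F_{j+1}(u) > r.

(b) For the first term of π, use Σwₑℓₑ² = M/2. For the second, use |∇ₑF_j| ≤ Σ_i|∇ₑf_i| and (6). For the third, use (c) and Lemma 3. ∎

**Trimming.** In a run of Trim(U), call an edge inside U a *boundary edge* if at least one end is accepted, unless both ends are accepted and have the same pivot. For u ∈ A, let β(u) be the capacity of the boundary edges at u. Let E_A be the set of edges whose ends are both accepted and have the same pivot.

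**LEMMA 5.** *We have 𝔼 y(U∖A) ≤ 4b(U). In every run, and for every φ ≥ 0,*

$$\sum_{u\in A}\beta(u)\varphi(u)\le\sum_{u\in A}y(u)\varphi(u)+2\sum_{e\in E_A}c_e|\nabla_e\varphi|.\tag{8}$$

PROOF. Take a flow that certifies fairness. The cut has capacity at least y(U∖A). Its capacity is at most twice the flow value, and so at most 4σ(U). Since 𝔼σ ≤ b, the first claim follows.

Each u ∈ A receives at least β(u) units across the cut and sends at most y(u) units to the sink. Its remaining flow uses edges of E_A, which have capacity 2cₑ. Multiply the conservation equation at u by φ(u) and sum over A. ∎

**One level.** Let ∂(u) be the capacity of the edges at u that leave the group of u. Let N(u) be the number of s ≤ Q with u ∈ U_s, and put N(uv) = min{N(u), N(v)}. For a pseudometric d, define

$$D(u)=d(u,\mathrm{top}(u))+\sum_x\bar p^u(x)\,d(u,x).$$

At level L we omit the sum and put N = 0.

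Call a vector z ≥ 0 *tame* at scale r if

$$\sum_uz(u)\varphi(u)\le\mathrm{plog}\cdot\Big(\frac1r\sum_u\mu(u)\varphi(u)+\mathrm{TV}(\varphi)\Big)\quad\text{for all }\varphi\ge0.$$

**LEMMA 6.** *Fix 1 ≤ k < L, and let 𝔼′ denote expectation conditioned on step 1 of Algorithm 2.*

*(a) 𝔼′ d(u,o(u)) ≲ D(u).*

*(b) 𝔼′ Σ_u ∂(u)d(u,o(u)) ≲ Σₑ N(e)cₑd(e) + Σ_u (N(u)y(u) + 𝔼′∂(u))D(u).*

*(c) 𝔼 Σ_u (∂(u) + N(u)y(u)) ≲ y(V).*

*(d) The vectors ∂ and Ny are tame at scale r.*

PROOF. (a) For u ∈ W_s, the center is χ(u) conditioned on acceptance, an event of probability at least 1/8. For u ∈ U_{Q+1}, it is top(u).

(b) Consider an edge uv that leaves the group of u. Call it *early* for u if u and v lie in the same W_s and i(u) ≤ i(v).

An early edge is a boundary edge in run i(u). Summing over the possible values of i(u), the early edges of W_s contribute at most

$$8\,\mathbb E\sum_{u\in A}\beta(u)\,d(u,\chi(u)),$$

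where the expectation is over one run of Trim(U_s). Apply (8) with φ(u) = d(u,χ(u)). On E_A we have |∇ₑφ| ≤ d(e). Since y does not depend on the draw, the contribution is at most a constant times

$$\sum_{e\subseteq U_s}c_ed(e)+\sum_{u\in U_s}y(u)D(u).$$

Sum this over s.

For an edge that is not early, there are two cases. Either step 1 already determines that it is cut, or u and v lie in the same W_s and i(v) < i(u). In the second case, o(u) comes from a later, independent run. In both cases, conditioning on the event leaves the distribution of o(u) unchanged. By (a), these edges contribute O(Σ_u 𝔼′∂(u)·D(u)).

(c) Let X = Σ_u (b(u) − y(u)/16). Cauchy–Schwarz gives b(u)² ≤ μ(u) Σ_{e∋u} wₑπ(e)². So Lemma 4(b) implies

$$X\le\frac r\Gamma\sum_u\frac{b(u)^2}{\mu(u)}\le\frac{\mathrm{plog}\cdot M}{\Gamma r}.$$

This plog does not depend on Γ. Choose Γ so that X ≤ M/(αHr), and hence X ≤ y(V)/(αH).

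Nodes of U_{s+1} have q̂ ≤ 1/2. So, given U_s, Lemma 5 yields

$$\mathbb E\,y(U_{s+1})\le8b(U_s)\le y(U_s)/2+8X.$$

It follows that

$$\sum_{s\le Q}\mathbb E\,y(U_s)\lesssim y(V),\qquad\mathbb E\,y(U_{Q+1})\lesssim\frac{y(V)}{\alpha H}.\tag{9}$$

The first inequality bounds 𝔼 Σ N(u)y(u).

By (8) with φ = 1, the boundary edges of any run of Trim(U_s) have capacity at most y(U_s). Edges between groups are of three kinds.

- An edge uv inside U_s joins W_s to U_{s+1} with probability at most 4|q̂(u) − q̂(v)| over θ. This is at most four times the fraction of runs in which uv is a boundary edge. Such edges have expected capacity at most 4y(U_s).
- An edge inside W_s is cut only if it is a boundary edge in the first run that accepts one of its ends. Such edges have expected capacity at most 8y(U_s).
- An edge e inside U_{Q+1} is cut only if T[e] contains an edge longer than r/H. By (2), it then satisfies cₑ ≤ 4αH·cₑℓₑ/r. Such edges have total capacity at most 4αH·μ(U_{Q+1})/r ≤ αH·y(U_{Q+1}).

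Now (9) gives the claim.

(d) The vector Ny is at most plog·μ/r at every node. So is the contribution to ∂ of edges of the third kind.

Every other cut edge is a boundary edge in one of the plog runs of Trim. The boundary edges uv of one run satisfy

$$\sum c_{uv}\big(\varphi(u)+\varphi(v)\big)\le2\sum_{u\in A}\beta(u)\varphi(u)+\mathrm{TV}(\varphi).$$

Apply (8) and y ≤ 16Γμ/r. ∎

**Loads.** We now route the weighted distances D(u) so that no edge is overloaded by more than a polylogarithmic factor.

**LEMMA 7.** *Given a level 1 ≤ k ≤ L and a vector z that is tame at scale r = 2^k, one can efficiently compute λ ≥ 0 such that λₑ ≤ plog·cₑ for all e, and*

$$\sum_uz(u)D(u)\le\sum_e\lambda_ed(e)\quad\text{for all }d,\qquad\qquad\sum_e\lambda_e\ell_e\lesssim r\,z(V)+M.$$

PROOF. If a signed flow Φ moves a unit from u to a distribution p, then Σ_x p(x)d(u,x) ≤ Σₑ|Φ(e)|d(e). It therefore suffices to send z(u) units from each u to top(u) and z(u) units to p̄^u, and to bound the total absolute load.

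Tameness and (2) show that

$$\ell_t\le r\quad\Longrightarrow\quad z(C_t)\le\mathrm{plog}\cdot\big(\mu(C_t)/r+c(\delta C_t)\big)\le\mathrm{plog}\cdot c_t.\tag{10}$$

Send the first kind of demand along T. Each path has length at most r, and (10) bounds the loads. This settles k = L.

*Initial flows.* For the second kind of demand, use the flow z(u)·𝔼_τ Σ_{i=1}^{j(u)} Φ_i^u. The total load on e is at most

$$\lambda^0_e=\sum_uz(u)\sum_{i=1}^{\max J(u)}|\Phi_i^u(e)|.$$

By (4), Σ λ⁰ₑℓₑ ≤ 8r·z(V). For each i, the sum over u is a row norm of a matrix that we can apply efficiently. So (T4) gives an estimate λ̂ with λ⁰ ≤ λ̂ ≤ 2λ⁰ + c.

For any density g and 1 ≤ i ≤ k, tameness and Lemma 3 give

$$\sum_uz(u)(R_ig)(u)\le\mathrm{plog}\cdot2^{-i}.\tag{11}$$

Taking g = h₀^v gives Σ_u z(u)R_i(u,v) ≤ plog·2^{−i}μ(v). Substituting the last expression in (3) into Φ_i^u, we obtain

$$\lambda_e^0\le\mathrm{plog}\sum_{i=1}^k2^iw_e\gamma_{i-1}(e).\tag{12}$$

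Lemma 3 now yields the second-moment bound

$$\sum_e\ell_e\hat\lambda_e^2/c_e\le\mathrm{plog}\cdot M.\tag{13}$$

*Tree cuts.* We claim that the total demand of the second kind crossing δC_t is at most Kc_t, for some K ≤ plog.

If ℓ_t ≥ r, then (2) gives ℓₑ ≥ r/(4α) for every e ∈ δC_t. By (12) and γ ≤ 2, each such edge has λ⁰ₑ ≤ plog·cₑ. The claim follows because c(δC_t) ≤ αc_t.

If ℓ_t < r, then (10) bounds the demand leaving C_t. By Lemma 4(c), the demand entering C_t is at most

$$\sum_{j:\ r/\mathrm{plog}\le2^j\le r}\ \sum_{x\in C_t}\mu(x)\sum_uz(u)h_j^x(u)\le\mathrm{plog}\cdot\frac{\mu(C_t)}r\le\mathrm{plog}\cdot c_t.$$

Here we used (11) for j ≥ 1, and tameness with TV(h₀^x) ≤ 1 for j = 0.

*Rerouting.* Call a non-tree edge e *bad* if λ̂ₑ > ρcₑ. For every commodity, move its flow on each bad edge e to the path T[e]. Bad edges now carry nothing, and other non-tree edges carry at most λ̂ₑ. A tree edge t carries at most

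$$\min\Big\{\hat\lambda_t+\sum_{\text{bad }e\in\delta C_t}\hat\lambda_e,\ \ (K+\rho\alpha)\,c_t\Big\}.$$

The second bound is flow conservation across δC_t, whose only tree edge is t. These bounds can be computed from λ̂ alone.

By (2), the added length cost is at most

$$4\alpha\sum_{e\text{ bad}}\ell_e\hat\lambda_e\le\frac{4\alpha}\rho\sum_e\frac{\ell_e\hat\lambda_e^2}{c_e}.$$

By (13), this is at most M for a suitable ρ ≤ plog. ∎

**PROPOSITION 8.** *Given regular lengths, one can efficiently sample a hierarchy ℋ of depth O(log n) and a vector λ ≥ 0 such that:*

*(a) 𝔼 cost_d(ℋ) ≤ 𝔼 Σₑ λₑd(e) for every pseudometric d;*

*(b) 𝔼 Σₑ λₑℓₑ ≲ M log n;*

*(c) λₑ ≤ ρ\*cₑ always, where ρ\* ≤ plog.*

PROOF. A level-k set S satisfies c(δS) ≤ Σ_{u∈S} Σ_{j≥k} ∂_j(u). For each u ∈ S, the distance from its center to its parent's center is at most d(u,o_k(u)) + d(u,o_{k+1}(u)). Since o₀(u) = u,

$$\mathrm{cost}_d(\mathcal H)\le2\sum_{k=1}^L\sum_u\sum_{j\ge k-1}\partial_j(u)\,d(u,o_k(u)).$$

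Condition on step 1 at all levels. For j ≠ k, use the independence of levels and Lemma 6(a). For j = k, use Lemma 6(b). With z_k = N_k y_k + Σ_{j≥k−1} ∂_j, we get

$$\mathbb E\,\mathrm{cost}_d(\mathcal H)\lesssim\mathbb E\sum_k\Big(\sum_eN_k(e)c_ed(e)+\sum_uz_k(u)D_k(u)\Big).$$

The vector z_k is tame at scale 2^k, by Lemma 6(d) and because ∂₀ ≤ μ. Let λ^k be its load vector from Lemma 7. Set

$$\lambda_e=c_e+C'\sum_k\big(N_k(e)c_e+\lambda_e^k\big)$$

for a large constant C′. This gives (a) and (c).

For (b), note that Σₑ N_k(e)cₑℓₑ ≤ 2^k Σ_u N_k(u)y_k(u). Lemmas 7, 6(c), and 4(a) then give

$$\mathbb E\sum_e\lambda_e\ell_e\lesssim LM+\sum_k2^k\,\mathbb Ez_k(V)\lesssim LM+\sum_{k<L}2^ky_k(V)\lesssim M\log n.$$

Finally we account for failures. Cap λ at ρ\*c, and output a star if a loop exceeds its budget. Any hierarchy we output costs at most n^{O(1)} Σ cₑd(e). The term cₑ in λₑ therefore pays for all failures in expectation. ∎

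**Approximation factor.** It remains to choose the lengths.

**THEOREM 9.** *For a connected graph with polynomially bounded integer capacities, one can efficiently sample a hierarchy of depth O(log n) that satisfies (1).*

PROOF. Apply Lemma 1. Maintain edge weights ω, initially all 1, and run Z = ρ\*⌈log₂ m⌉ phases.

In each phase, put ℓ⁰ₑ = (ωₑ/ω(E) + 1/m)/cₑ, so that Σ cₑℓ⁰ₑ = 2. Define a nonnegative linear operator on length vectors by

$$(\mathcal A\ell)_e=\frac{\ell(T[e])}{4\alpha}+\mathbf 1[e\in T]\,\frac{\mu_\ell(C_e)}{8Hc_e},$$

where μ_ℓ is the measure μ determined by ℓ. Each of the two terms has c-weighted sum at most ¼ Σ cₑℓₑ. So 𝒜 at least halves this sum.

Let ℓ = Σ_{i=0}^{p} 𝒜^iℓ⁰, with p = ⌈log₂ m⌉ + 1. Then ℓ ≥ ℓ⁰ and Σ cₑℓₑ ≤ 4. Every coordinate of 𝒜^{p+1}ℓ⁰ is at most 1/(mcₑ) ≤ ℓ⁰ₑ. Hence ℓ ≥ 𝒜ℓ, which implies (2). After rescaling, ℓ is regular.

Apply Proposition 8, and multiply each ωₑ by 1 + λₑ/(ρ\*cₑ). By part (b), given the past, ω(E) grows in expectation by a factor of at most 1 + K/ρ\*, where K = O(log n).

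Write λ^{(i)} for the vector of phase i. Since 1 + x ≥ 2^x on [0,1], Jensen's inequality gives, for every edge,

$$\mathbb E\sum_{i=1}^Z\frac{\lambda_e^{(i)}}{\rho^*c_e}\le\log_2\mathbb E\,\omega(E)\le\log_2m+\frac{2KZ}{\rho^*}.$$

So the average of 𝔼λₑ^{(i)} over the phases is at most (1 + 2K)cₑ. Output the hierarchy of a uniformly random phase and use part (a). ∎

**THEOREM 10.** *For any signed graph with polynomially bounded integer weights, one can efficiently find a clustering of cost O(log n)·LP(G).*

PROOF. Treat the components of the positive graph separately. Sample a hierarchy of a component by Theorem 9. Consider the covering LP

$$\min\ \sum_Sc(\delta S)\,x_S+\sum_{e\in E^-}c_ex_e\quad\text{s.t.}\quad x\ge0,\qquad x_e+\sum_{S\in\mathrm{path}(e)}x_S\ge1\quad(e\in E^-).$$

Here δS contains only positive edges. The set S stands for the tree edge above it, and path(e) is the tree path between the ends of e. This LP has Õ(m+n) nonzero entries.

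Let x\* be optimal for LP(G), and let d be its shortest-path metric on the positive edges. Setting x_S = d(o(S),o(S⁺)) and xₑ = x\*ₑ is feasible. By (1), the covering LP has expected optimum O(log n)·LP(G). Solve it within a factor 2 by (T5).

Measure depth in the tree by the lengths x_S, and pick ζ uniformly from [0, 1/4). Delete every tree edge whose half-open depth interval contains a point of ζ + ¼ℤ. Cluster the leaves by the remaining components.

The edge above S is deleted with probability at most 4x_S. Every separated positive edge lies in δS for some deleted S.

If a negative edge has xₑ < 1/2, then one of its ends is at distance more than 1/4 from their lowest common ancestor. Its ends are therefore separated.

So the expected cost is at most four times the value of x. Repeat the whole algorithm O(log n) times and keep the best clustering. ∎

**COROLLARY 11.** *On connected graphs with polynomially bounded integer capacities and demands, there are efficient O(log n)-approximation algorithms for multicut, sparsest cut, and minimum bisection. Here m counts both edges and demand pairs.*

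PROOF. For multicut, make the demand pairs negative edges of large polynomial weight.

For the other two problems, apply (1) to the cut metric of an optimal solution. For sparsest cut, every demand crossing the optimal cut crosses some δS with d(o(S),o(S⁺)) = 1. By averaging, with constant probability some set S of the hierarchy is an O(log n)-approximation.

For bisection, assign each tree vertex a side, and pay c(δS) when S and S⁺ get different sides. This payment bounds the cut induced on the leaves. Assigning each S the optimal side of its center has expected payment O(log n) times the optimum.

The cheapest assignment that bisects the leaves is given by a dynamic program. It has O(log² n) layers of (min,+)-convolutions, each of total length Õ(n). Compute each convolution within a factor 1 + 1/log² n by scaling and the fast Fourier transform, as in [6]. This loses only a constant factor. Repetition gives high probability in both cases. ∎

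### 4.3 Realizations in scalable models

**MapReduce.** Fix δ > 0. A PRAM algorithm with polynomial work W and depth D can be simulated in O(D) rounds, with O(n^δ) words per machine and O(W) words in total [17]. Theorems 9 and 10 and Corollary 11 therefore hold with plog rounds. The total memory and communication are Õ(m+n).

**Shared memory.** The same algorithms run sequentially in Õ(m+n) time. The hierarchy depends only on the positive edges, so it can be reused for any set of negative edges chosen independently of it.

### 4.4 The linear program

Our algorithm never solves LP(G) to within a constant factor. We now show that doing so in almost-linear time would speed up triangle listing.

Call an n-node graph *cycle-sparse* if its maximum degree is at most √n and it has at most n^{j/2} cycles of length j for every j ≥ 3. Jin and Xu [23] proved the following; see also [1]. If one can decide, for every edge of a cycle-sparse graph, whether it lies in a triangle in total time O(n^{2−ε}) for some ε > 0, then 3SUM has a truly subquadratic algorithm.

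**THEOREM 12.** *There is an absolute constant κ > 0 with the following property. Let a ≥ 1 be a constant. Suppose an algorithm runs in time O(m^{1+κ/a}) on signed graphs with polynomially bounded weights, and outputs with high probability a feasible solution of value at most a·LP(G). Then the triangles of a cycle-sparse graph can be listed, with high probability, in time O(n^{2−ε}) for some ε > 0.*

PROOF. Set

$$g=\lceil3^8a\rceil,\qquad\eta=\frac1{2g},\qquad D=n^\eta,\qquad N=n^{1/2+\eta}.$$

Choose κ so that κ/a ≤ η/2 for all a ≥ 1.

Color the nodes independently and uniformly with p = ⌈n^{1/2−η}⌉ colors. With high probability, each color class has O(N) nodes and each node has O(D) neighbors of each color. A fixed triangle receives three distinct colors with probability at least 1/2. So O(log n) repetitions suffice, provided we list the triangles with three distinct colors.

Fix three colors, and let E₁, E₂, E₃ be the three sets of edges between them. Each has size O(ND). In expectation, the number of these edges that lie on a cycle of length at most g within the three classes is at most

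$$\sum_{j\le g}j\,n^{j/2}(3/p)^j=O(D^g)=O(\sqrt n).$$

Call the triple *good* if this number is at most N/g. By Markov's inequality, a triple is good with probability 1 − O(1/D).

We list the triangles with one edge in each E_i recursively. If some |E_i| ≤ N, scan the neighbors of its edges, in time O(ND).

Otherwise, make E₁ and E₂ positive and E₃ negative. Give each edge of E_i weight 1/|E_i|; scaling makes these weights polynomially bounded integers. For a good triple, the LP has a feasible solution of value at most 3/g. It puts 1/g on each positive edge, 1 on each negative edge that lies on a cycle of length at most g, and 0 elsewhere.

Run the assumed algorithm, and let X_i be the set of edges of E_i with xₑ ≥ 1/3. By feasibility, every triangle has an edge in some X_i. For a good triple,

$$\sum_i\frac{|X_i|}{|E_i|}\le\frac{9a}g\le3^{-6}.$$

If this inequality fails, abandon the recursion and list the triangles of the whole triple directly, in time O(ND²). That costs O(ND) per triple in expectation. Otherwise, recurse on

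$$(X_1,E_2,E_3),\qquad(E_1,X_2,E_3),\qquad(E_1,E_2,X_3).$$

Every LP instance has at least N ≥ √n edges, so all calls succeed with high probability.

The product |E₁||E₂||E₃| starts at O(N³D³). It falls by a factor of at least 3⁶ in each step, and it exceeds N³ whenever we recurse. The recursion is three-way, so it makes O(√D) calls. The expected time over all triples is

$$O\big(p^3\sqrt D\,(ND)^{1+\eta/2}\big)=O\big(n^{2-\eta/2+(1/2+2\eta)\eta/2}\big)=O\big(n^{2-\eta/8}\big).$$

Stopping slow repetitions turns this into a worst-case bound, at the cost of a logarithmic factor. ∎

The theorem also holds for fractional multicut. Replace each negative edge uv by a new positive edge u′u of the same weight and a demand pair (u′, v). The LP is unchanged.

## 5. CONCLUSIONS

With polynomially bounded weights, correlation clustering on general graphs attains its classical O(log n) ratio with near-linear work in polylogarithmically many MapReduce rounds. Under the 3SUM hypothesis, the LP behind that ratio cannot be solved to any constant factor with almost-linear work.

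The powers of log n in our bounds are large, and we have not implemented the algorithm. It outputs the hierarchy but not explicit routing paths. The lower bound concerns constant factors and explicit solutions, and it says nothing about estimating only the LP value. We leave open whether O(log n) rounds suffice, and whether near-linear work allows a ratio of O(log k) when there are only k negative edges.

## 6. REFERENCES

[1] A. Abboud, K. Bringmann, and N. Fischer. Stronger 3-SUM lower bounds for approximate distance oracles via additive combinatorics. *STOC*, 2023.

[2] A. Abboud, K. Bringmann, S. Khoury, and O. Zamir. Hardness of approximation in P via short cycle removal. *STOC*, 2022.

[3] A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, and P. Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. *SODA*, 2024.

[4] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *JACM*, 2008.

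[5] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[6] A. Backurs, P. Indyk, and L. Schmidt. Better approximations for tree sparsity in nearly-linear time. *SODA*, 2017.

[7] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[8] S. Behnezhad, M. Charikar, W. Ma, and L.-Y. Tan. Almost 3-approximate correlation clustering in constant rounds. *FOCS*, 2022.

[9] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.

[10] N. Cao et al. Solving the correlation cluster LP in sublinear time. *STOC*, 2025.

[11] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *JCSS*, 2005.

[12] F. Chierichetti, N. Dalvi, and R. Kumar. Correlation clustering in MapReduce. *KDD*, 2014.

[13] J. Chuzhoy. Decremental all-pairs shortest paths in deterministic near-linear time. *STOC*, 2021.

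[14] V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, and J. Tarnawski. Correlation clustering in constant many parallel rounds. *ICML*, 2021.

[15] E. D. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. Correlation clustering in general weighted graphs. *TCS*, 2006.

[16] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.

[17] M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. *ISAAC*, 2011.

[18] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[19] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak. Low-step multi-commodity flow emulators. *STOC*, 2024.

[20] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang. Parallel (1+ε)-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456.

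[21] M. Henzinger, R. Münk, and H. Räcke. An improved quality hierarchical congestion approximator in near-linear time. Preprint, 2025.

[22] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*, 2006.

[23] C. Jin and Y. Xu. Removing additive structure in 3SUM-based reductions. *STOC*, 2023.

[24] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.

[25] J. Li, D. Nanongkai, D. Panigrahi, and T. Saranurak. Near-linear time approximations for cut problems via fair cuts. *SODA*, 2023.

[26] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

[27] A. Mądry. Fast approximation algorithms for cut-based problems in undirected graphs. *FOCS*, 2010.

[28] R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. *STOC*, 2014.

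[29] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[30] H. Räcke, C. Shah, and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. *SODA*, 2014.

[31] J. L. Rubio de Francia. Factorization theory and A_p weights. *American Journal of Mathematics*, 1984.

[32] T. Saranurak and D. Wang. Expander decomposition and pruning: Faster, stronger, and simpler. *SODA*, 2019.

[33] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.

[34] Single electrical routing is an optimal oblivious routing. arXiv:2612.36280.

[35] A. Anand, E. Lee, Y. Long, and T. Saranurak. Local important separators with applications to unbreakable decomposition and multicut. arXiv:2610.39030.
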